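# How Much Information Survives Conditioning on Adaptive Data Collection, and How to Keep It

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an experiment steers its sampling by earlier outcomes, the resulting selection effects can be handled by conditioning on the sequence of selected arms. Nie, Tian, Taylor and Zou (2018) proposed a conditional maximum likelihood estimator (cMLE) for this purpose. We determine exactly how much information this conditioning costs, for every smooth sequential procedure and any one-parameter exponential families. The cMLE is conditionally asymptotically normal, and its covariance is inflated by the solution $\Gamma$ of an explicit equation $\Gamma^2-\Gamma=C$. For the Gumbel randomization used in their experiments, the inflation of every treatment contrast is the golden ratio, whatever the means and the number of arms. For Gaussian data, a closed-form estimator attains this variance and is exactly unbiased given every selection sequence. Thompson sampling and UCB behave very differently. They leave only a bounded amount of information about an inferior arm, so the cMLE is inconsistent and conditionally valid intervals cannot shrink. Rounding the sample means removes the loss and is compatible with asymptotically optimal regret.

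## 1 INTRODUCTION

An adaptive trial produces two kinds of data: the outcomes, and the record of which treatment was given when. Both are random, and each carries information about the other. If a treatment was given unusually rarely, then its early outcomes were probably unlucky and its sample mean is probably too low. An analysis that is correct on average over all possible allocations can therefore be wrong for the allocation that occurred.

Nie et al. (2018) showed that exploitative sampling biases sample means downward. Their remedy was to perturb each decision with Gumbel noise and then maximize the likelihood conditional on all the decisions. They supported it with simulations, and for consistency they appealed to results on a single randomized selection. A sequential experiment, however, makes as many selections as it has observations. It is not clear that anything is left to learn from once we condition on all of them.

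**Our contributions.** Our main result (Theorem 1) gives the exact asymptotic information that remains. It covers any procedure whose selection probabilities are smooth and converge to positive limits, and it shows that the cMLE attains the resulting bound. We then show that conditional inference breaks down for Thompson sampling and UCB, and also for UCB with slowly vanishing Gumbel noise (Theorem 2). Finally we give two algorithms. One replaces the Monte Carlo optimization of the cMLE by an equally efficient formula with zero conditional bias (Theorem 3). The other makes conditioning asymptotically free (Theorem 4). Proofs are in the Appendix.

**Related works.** Fithian et al. (2014) introduced the notion of information left over after selection, and Tian and Taylor (2018) showed how randomization preserves it. For adaptive trials, Baldi Antognini and Giovagnoli (2006) compare conditional and unconditional inference. Marschner (2021) decomposes the information into design and outcome parts, and Lane (2019) conditions on the final sample sizes. The closest work is Chen and Andrews (2023), who find optimal conditional procedures for a fixed number of batches. They show that conditioning on the assignment *probabilities* of Thompson sampling leaves only the last batch and one further statistic. We condition on the realized selections and let their number grow. To our knowledge, the efficiency of the cMLE in this setting was unknown.

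Shin et al. (2020) study the sign of conditional bias, and Wang et al. (2026) the size of marginal bias. Hadad et al. (2021), Khamaru and Zhang (2024) and Han (2026) develop unconditional inference. It is known that the actions of a bandit algorithm are informative about its rewards (Guo et al., 2022), and that arm counts fluctuate with sample means at the central limit scale (Fan and Glynn, 2022; Chen and Lu, 2025). Theorem 2 needs this relation to the precision of a single observation.

Our main proof combines the Kalman–Bucy (1961) filter with a change of measure, a tool also used for convergence of filters by Goggin (1994). Theorem 3 rests on Stein's (1981) identity. Random rounding comes from replicable learning (Impagliazzo et al., 2022), whose regret cost in bandits is studied by Komiyama et al. (2024).

## 2 CONDITIONING HAS AN EXACT PRICE

**Model of adaptive data collection.** There are $K\ge2$ arms and a table of independent samples $X_{k,i}$. The samples of arm $k$ have density $e^{\theta_kx-\psi_k(\theta_k)}$ with respect to some base measure, with $\theta_k$ interior to the natural parameter space. Their mean is $\mu_k$ and their variance is $\sigma_k^2>0$. The $i$-th selection of arm $k$ reveals $X_{k,i}$.

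After round $t$, let $N_{k,t}$ be the count of arm $k$ and $\bar X_t$ the vector of sample means, with $0$ for an unsampled arm. In round $t$, the arm $s_t$ is drawn with probabilities
$$p_{k,t}=\pi_t(k\mid\bar X_{t-1}).$$
The known function $\pi_t$ may depend on $s_1,\dots,s_{t-1}$ in any way. At the horizon $T$ we write $s=(s_1,\dots,s_T)$, $N_k=N_{k,T}$ and $S_k=N_k\bar X_{k,T}$.

Given $s$, the data form an exponential family with log-likelihood
$$\ell(\theta')-\ell(\theta)=(\theta'-\theta)\cdot S-\log \mathbb E_\theta\big[e^{(\theta'-\theta)\cdot S}\mid s\big].\tag{1}$$
The cMLE $\hat\mu$ is the mean vector at the maximizer of (1).

**Example.** A *Gumbel procedure* samples each arm once. It then selects the arm maximizing $\bar X_{k,t-1}+b(N_{k,t-1},t)$ plus independent Gumbel noise of scale $\tau>0$, so that
$$\pi_t(k\mid x)\propto\exp\{(x_k+b(N_{k,t-1},t))/\tau\}.$$
We require the bonus $b(n,t)$ to be bounded or nonincreasing in $n$, and to tend to $0$ when $t\to\infty$ with $n/t$ bounded away from $0$. This includes the Gumbel versions of Greedy, lil' UCB and UCB1.

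**Definition 1 (Smooth).** A procedure is *smooth at $\mu$* if there are a nonrandom probability vector $\rho$ with positive entries and a nonrandom matrix $J$ such that:

1. After a fixed, possibly empty, initial schedule, every $\pi_t(k\mid\cdot)$ is positive on $\mathbb R^K$ and continuously differentiable on a fixed ball around $\mu$.
2. Almost surely, every arm is selected infinitely often, and for every sequence $x_t\to\mu$,
$$\pi_t(k\mid x_t)\to\rho_k,\qquad \partial_l\pi_t(k\mid x_t)\to J_{kl}.$$

No rate of convergence is required.

**The price of conditioning.** Let $D=\operatorname{diag}(\rho)$ and $V=\operatorname{diag}(\sigma_k^2/\rho_k)$. Then $V/T$ is the covariance of the sample means in a nonadaptive experiment with the same allocation. Define
$$C=V^{1/2}J^\top D^{-1}JV^{1/2},\qquad \Gamma=\tfrac12\Big(I+\sqrt{I+4C}\Big).\tag{2}$$
The matrix $C$ is the standardized Fisher information that one selection carries about the current sample means. We have $\Gamma\succeq I$ and $\Gamma^2-\Gamma=C$.

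We write $Y_T\mid s\Rightarrow\nu$ if the bounded Lipschitz distance between $\nu$ and the conditional law of $Y_T$ given $s$ tends to $0$ in probability. This implies $Y_T\Rightarrow\nu$.

**Theorem 1.** *Suppose the procedure is smooth at $\mu$, and let $T\to\infty$.*

*(a) The cMLE exists and is unique with probability tending to one, and*
$$\sqrt T(\hat\mu-\mu)\mid s\ \Rightarrow\ \mathcal N\big(0,\ V^{1/2}\Gamma V^{1/2}\big).$$

*(b) The conditional Fisher information about $\mu$, divided by $T$, converges in probability to $(V^{1/2}\Gamma V^{1/2})^{-1}$. Hence no conditionally unbiased estimator has an asymptotically smaller conditional covariance than that in (a).*

*(c) The conditional bias $\beta_T=\mathbb E[\bar X_T\mid s]-\mu$ of the sample means satisfies*
$$\sqrt T\beta_T\Rightarrow\mathcal N\big(0,V^{1/2}(I-\Gamma^{-1})V^{1/2}\big),$$
$$\sqrt T(\bar X_T-\mu-\beta_T)\mid s\Rightarrow\mathcal N\big(0,V^{1/2}\Gamma^{-1}V^{1/2}\big).$$

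Part (c) shows that the need for correction persists in large samples. Unless $J=0$, the conditional bias has the same order as the standard error.

*Intuition behind the proof.* Each selection is a noisy reading of the current sample means. An observer who sees only the selections therefore faces a filtering problem. In a linear Gaussian approximation, her uncertainty $P_t$ about the standardized sums obeys $P_t'=I-P_tCP_t/t^2$. The solution is $P_t=t\Gamma^{-1}$.

This approximation does not rule out that the full discrete sequence $s$ reveals more than a linear filter can extract. To rule it out, we tilt the sampling distributions slightly and subtract the resulting mean shifts from the inputs of the procedure. A coupling shows that the law of $s$ barely changes. The likelihood ratio of this modification is asymptotically the exponential of the filter's error. That error is therefore asymptotically independent of every function of $s$.

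## 3 QUANTITATIVE CHARACTERIZATION OF THE LOSS

**Gumbel noise and the golden ratio.** For Gumbel procedures with equal variances, $\Gamma$ is described by one number.

**Corollary 1.** *Every Gumbel procedure is smooth at every $\mu$, with $\rho_k\propto e^{\mu_k/\tau}$. If all $\sigma_k=\sigma$, the limiting covariance in Theorem 1(a) is*
$$\sigma^2\big(gD^{-1}-(g-1)\mathbf 1\mathbf 1^\top\big),\qquad g=\frac{1+\sqrt{1+4\sigma^2/\tau^2}}2.\tag{3}$$
*Thus conditioning multiplies the variance of every contrast by $g$.*

The factor does not depend on $K$, the means or the bonus. The experiments of Nie et al. use $\sigma=\tau=1$, which gives $g=(1+\sqrt5)/2$. Splitting the data in half, with the same allocation, multiplies variances by $2$. So the cMLE beats data splitting for contrasts exactly when $\tau>\sigma/\sqrt2$.

**Further analytic examples.** Take two arms of equal variance, and select the first with probability $f(\bar X_1-\bar X_2)$, where $f:\mathbb R\to(0,1)$ is continuously differentiable. At gap $\Delta=\mu_1-\mu_2$, formula (2) inflates the variance of the contrast by
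$$\tfrac12+\sqrt{\tfrac14+\sigma^2(\operatorname{logit}f)'(\Delta)^2}.$$
This is convex in $(\operatorname{logit}f)'$. Fix the values of $f$ at the ends of an interval of gaps. By Jensen's inequality, a logistic $f$ minimizes both the average and the maximum inflation over that interval. Gumbel noise, which was chosen for computational convenience, is optimal in this sense.

For Bernoulli outcomes, the randomized play-the-winner rule of Wei and Durham (1978) has
$$\pi_t(1\mid x)=\frac{1+N_{1,t-1}x_1+N_{2,t-1}(1-x_2)}{t+1},$$
with $x$ clipped to $[0,1]^2$. Its allocation is well known to converge almost surely to $\rho_1=(1-\mu_2)/(2-\mu_1-\mu_2)$. The only nonzero eigenvalue of $C$ is $(\mu_1+\mu_2)(2-\mu_1-\mu_2)\le1$. So conditioning retains at least $61.8\%$ of the information in every direction.

For $\epsilon$-Greedy with a unique best arm and no added noise, $J=0$ and nothing is lost.

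**Algorithms that sample inferior arms rarely.** A smooth procedure has linear regret unless all means are equal. We now consider $\mathcal N(\mu_k,1)$ arms with gaps $\Delta_k=\mu_1-\mu_k>0$ for $k\ge2$. After sampling each arm once, the procedure selects the largest index, where the index is one of
$$\text{TS:}\quad \bar X_{k,t-1}+\frac{\zeta_{k,t}}{\sqrt{N_{k,t-1}}},\qquad\qquad\text{UCB:}\quad\bar X_{k,t-1}+\sqrt{\frac{\beta\log t}{N_{k,t-1}}}+\frac{\kappa}{\log t}\,\gamma_{k,t}.$$
The $\zeta_{k,t}$ are independent standard normals and the $\gamma_{k,t}$ are independent standard Gumbels. We assume $\beta>0$ and $0\le\kappa<\min_{k\ge2}\Delta_k$. The case $\kappa=0$ is ordinary UCB.

**Theorem 2.** *Under either procedure, fix $k\ge2$. Then $N_k$ is of order $\log T$ with probability tending to one, but:*

*(a) The conditional Fisher information about $\mu_k$ is $\operatorname{Var}(S_k\mid s)=O_P(1)$.*

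*(b) The cMLE is inconsistent: $\liminf_T\Pr[|\hat\mu_k-\mu_k|>x]>0$ for some $x>0$.*

*(c) If intervals $I_T$ cover $\mu_k$ with conditional probability at least $1-\alpha$, for every mean vector and every possible $s$, then*
$$\lim_{x\downarrow0}\liminf_{T\to\infty}\Pr[\operatorname{length}(I_T)\ge x]\ge1-2\alpha.$$

*Intuition behind the proof.* An inferior arm is sampled until its sum crosses a boundary. The count $N_k$ locates the crossing, so it determines $S_k$ up to a bounded overshoot. Only the overshoot is left for inference. In particular, exponential-tailed noise does not by itself make the cMLE consistent.

## 4 DEBIASING ALGORITHMS

**A closed form for Gumbel procedures.** Let the arms be $\mathcal N(\mu_k,\sigma^2)$ with $\sigma$ known, and take $g$ from (3). Define
$$m_k=\frac1{N_k^{g}}\left[\sum_{i=1}^{N_k}\big(i^g-(i-1)^g\big)X_{k,i}-\frac{\sigma^2}\tau\sum_{t=K+1}^TN_{k,t-1}^{\,g-1}\big(\mathbb I(s_t=k)-p_{k,t}\big)\right],$$
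$$\tilde\mu_k=m_k+\sum_{j=1}^K\frac{N_j}T\big(\bar X_{j,T}-m_j\big).$$
The first sum gives more weight to late samples, which influenced fewer decisions. The second corrects for the decisions that were taken. The passage from $m$ to $\tilde\mu$ restores the grand mean, which the selections do not distort. The computation takes $O(KT)$ operations.

**Theorem 3.** *For every Gumbel procedure, every $T\ge K$, every $\mu$ and every possible $s$,*
$$\mathbb E[m\mid s]=\mathbb E[\tilde\mu\mid s]=\mu,\qquad \operatorname{Var}(m_k\mid s)\le\frac{g^2\sigma^2}{(2g-1)N_k}+\frac{\sigma^4T}{4\tau^2N_k^2}.$$
*Moreover $\sqrt T(\tilde\mu-\hat\mu)\to0$ in probability, so $\tilde\mu$ has the optimal limiting covariance (3).*

**Rounding in place of noise.** Fresh noise leaks information because an observer can average it away. A fixed grid cannot be averaged away. Take $\mathcal N(\mu_k,1)$ arms.

> **Algorithm 1 (Rounded data collection).**
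> **Draw offsets** $\omega_{k,j}$, independent and uniform on $[0,1]$, for each arm $k$ and each $j\ge0$. Record them.
> **Round** the sample mean of arm $k$ up to the grid $(j+1)^22^{-j/2}(\mathbb Z+\omega_{k,j})$ while its count lies in $[2^j,2^{j+1})$.
> **Select arms** by any rule that samples each arm once and sees the samples only through these rounded means.

For this algorithm we condition on $(s,\omega)$. Validity given $(s,\omega)$ implies validity given $s$.

**Theorem 4.** *Run Algorithm 1 with any rule for which $\min_kN_k\to\infty$ in probability. Let $Z_k=\sqrt{N_k}(\bar X_{k,T}-\mu_k)$.*

*(a) The total variation distance between the conditional law of $Z$ and $\mathcal N(0,I)$ tends to $0$ in probability. Also $\sqrt{N_k}(\hat\mu_k-\bar X_{k,T})\to0$ in probability.*

*(b) There are intervals with exact conditional coverage $1-\alpha$ and endpoints $\bar X_{k,T}\pm(z_{1-\alpha/2}+o_P(1))/\sqrt{N_k}$.*

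*(c) Consider the rule that maximizes the rounded mean plus $\sqrt{2\log(1+t\log^2t)/N_{k,t-1}}$. It samples every arm infinitely often. For each arm with gap $\Delta_k>0$ it has $\limsup_T\mathbb EN_k/\log T\le2/\Delta_k^2$, which matches the Lai–Robbins (1985) lower bound.*

## 5 DISCUSSION

The cost of conditioning depends on how closely the decisions track the data. Smooth randomization leaves the fraction $\Gamma^{-1}$ of the information. Thompson sampling and UCB leave a bounded number of observations' worth about an inferior arm. Rounded UCB leaves asymptotically all of it. Regret alone therefore does not determine whether conditional inference is possible.

Theorem 1 is a limit theorem at a fixed parameter, and Theorems 2–4 assume Gaussian data with known variance. We have not treated Thompson sampling with tied best arms, or procedures unknown to the analyst.

## Appendix: Proofs of the main results

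We often use the fact that a martingale whose predictable quadratic variation is $o_P(1)$ is itself $o_P(1)$. The letters $c,c',c_1,\dots$ denote positive constants that do not depend on $T$.

**Lemma 1.** *Suppose $Z_T-b_T\mid s\Rightarrow\mathcal N(0,\Omega)$, where $b_T$ is a function of $s$ and $\Omega\succ0$. Suppose also that $\limsup_T\mathbb Ee^{u\cdot Z_T}<\infty$ for every $u$. Then*
$$\mathbb E[Z_T\mid s]=b_T+o_P(1),\qquad\operatorname{Cov}(Z_T\mid s)=\Omega+o_P(1).$$
*With probability tending to one, $u\cdot Z_T-\log\mathbb E[e^{u\cdot Z_T}\mid s]$ has a unique maximizer, and it equals $\Omega^{-1}(Z_T-b_T)+o_P(1)$.*

*Proof.* Both $Z_T$ and $Z_T-b_T$ are tight, so $b_T$ is tight. Markov's inequality then gives $\mathbb E[e^{\lambda|Z_T-b_T|}\mid s]=O_P(1)$ for every $\lambda$. Put $\phi_T(u)=\log\mathbb E[e^{u\cdot(Z_T-b_T)}\mid s]$. By truncation, $\phi_T$ and its first two derivatives converge in probability to those of $u^\top\Omega u/2$, uniformly on compact sets. This gives the two moments. The objective is the concave function $u\cdot(Z_T-b_T)-\phi_T(u)$. On compact sets it is within $o_P(1)$ of a quadratic with Hessian $-\Omega$ and a tight maximizer, and its Hessian converges too. The last claim follows. ∎

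### Proof of Theorem 1

By the strong laws for independent sums and for martingales, $\bar X_t\to\mu$, $p_t\to\rho$ and $N_{k,t}/t\to\rho_k$ almost surely. Let $Y_t$ be the sample seen in round $t$, and let $e_k$ be the coordinate vectors. Put $G=J^\top D^{-1}$ and
$$\varepsilon_t=\frac{Y_t-\mu_{s_t}}{\sigma_{s_t}\sqrt{\rho_{s_t}}}\,e_{s_t},\qquad \xi_t=e_{s_t}-p_t,\qquad\eta_t=V^{1/2}G\xi_t,$$
$$M_t=\sum_{i\le t}\varepsilon_i,\qquad Z_T=M_T/\sqrt T,\qquad r_t=t/T.$$
The vectors $\varepsilon_t$ and $\eta_t$ are conditionally uncorrelated martingale differences. Their conditional exponential moments are uniformly bounded near $0$. Their conditional covariances converge to $I$ and $C$ respectively, the latter because $J^\top\mathbf 1=0$.

For $h\in C^1([0,1],\mathbb R^K)$ with $h(0)=0$, define
$$W_T(h)=\frac1{\sqrt T}\sum_{t\le T}\Big(h'(r_t)\cdot\varepsilon_t-\frac{h(r_t)\cdot\eta_t}{r_t}\Big),\qquad Q(h)=\int_0^1\Big(|h'|^2+\frac{h^\top Ch}{r^2}\Big)dr.$$
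The martingale central limit theorem gives $W_T(h)\Rightarrow\mathcal N(0,Q(h))$, and bounded convergence gives $\mathbb EW_T(h)^2\to Q(h)$. For large $T$, the exponential of each increment has conditional mean at most $e^{c/T}$. Hence $\limsup\mathbb Ee^{W_T(h)}<\infty$ for every $h$. In the same way, $\limsup\mathbb Ee^{u\cdot Z_T}<\infty$ for every $u$.

**Step 1: perturbing the inputs of the procedure.** Enlarge the filtration at time $0$ by the whole table $X$ and by the coupled table $X'$ introduced below. The conditional law of $s_t$ is still $p_t$. Let $d_t$ be predictable vectors, depending on $T$, that vanish for $t\le cT$ and satisfy $\max_{t\le T}|d_t|=O_P(T^{-1/2})$. We claim that
$$\sum_{t\le T}\log\frac{\pi_t(s_t\mid\bar X_{t-1}+d_t)}{\pi_t(s_t\mid\bar X_{t-1})}=\sum_{t\le T}d_t^\top G\xi_t-\frac12\sum_{t\le T}d_t^\top GJ\,d_t+o_P(1).\tag{4}$$

For $t>cT$, let $y_{k,t}=\pi_t(k\mid\bar X_{t-1}+d_t)/p_{k,t}-1$. Smoothness and the mean value theorem give $y_{k,t}=d_t^\top Ge_k+o_P(T^{-1/2})$, uniformly in $k$ and $t$. Since $\sum_kp_{k,t}y_{k,t}=0$, we have $y_{s_t,t}=\sum_ky_{k,t}\xi_{k,t}$. So $\sum_t(y_{s_t,t}-d_t^\top G\xi_t)$ has predictable variation $o_P(1)$.

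The compensator of $\sum_ty_{s_t,t}^2$ is $\sum_td_t^\top GJd_t+o_P(1)$. The difference between this sum and its compensator has predictable variation $O_P(1/T)$. Expanding $\log(1+y)$ to second order proves (4).

**Step 2: $W_T(h)$ is asymptotically independent of $s$.** We show that
$$W_T(h)\mid s\Rightarrow\mathcal N(0,Q(h)).\tag{5}$$
First assume that $h$ vanishes on some $[0,\delta]$. Define a deterministic table $a$ by
$$a_{k,i}=\frac{\sigma_k}{\sqrt{\rho_kT}}\,h_k'\Big(\frac i{\rho_kT}\Big)\quad\text{for } i\le\rho_kT,\qquad a_{k,i}=0\quad\text{otherwise}.$$
Let $X'_{k,i}$ follow the member of the $k$-th family with mean $\mu_k+a_{k,i}$. Its natural parameter is $\theta_k+a_{k,i}/\sigma_k^2+O(1/T)$. Couple $X'_{k,i}$ to $X_{k,i}$ through their quantiles, independently across $(k,i)$. Then $X'_{k,i}=X_{k,i}$ when $a_{k,i}=0$. Also $\max_{k,i}\mathbb E(X'_{k,i}-X_{k,i})^2\to0$, because the tilted laws converge weakly and in second moment. The experiment itself is still run on $X$.

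Let $q$ be the density of the law of $X'$ with respect to that of $X$. For any real table $x$, let $\Lambda(x,s)=\prod_t\pi_t(s_t\mid\bar x_{t-1})$ be the probability that the procedure produces $s$ when run on $x$. Define
$$R_1=q(X)\frac{\Lambda(X-a,s)}{\Lambda(X,s)},\qquad R_2=\frac{\Lambda(X'-a,s)}{\Lambda(X,s)}.$$
For each fixed sequence $s^*$,
$$\mathbb E[R_1\mathbb I(s=s^*)]=\mathbb E[q(X)\Lambda(X-a,s^*)]=\mathbb E\Lambda(X'-a,s^*)=\mathbb E[R_2\mathbb I(s=s^*)].$$
Therefore
$$\mathbb E[R_1\mid s]=\mathbb E[R_2\mid s],\qquad\mathbb ER_1=\mathbb ER_2=1.\tag{6}$$

Consider $R_2$. The entries of $X'-a-X$ are independent and centered, with variances tending uniformly to $0$. By Kolmogorov's inequality, their partial sums up to $T$ are uniformly $o_P(\sqrt T)$. The induced perturbation of $\bar X_{t-1}$ is zero for $t\le\delta T\min_k\rho_k$, and uniformly $o_P(T^{-1/2})$ afterwards. By (4), $R_2\to1$ in probability. Since $R_2\ge0$ has mean one, the convergence also holds in $L^1$.

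Now consider $R_1$. A Taylor expansion of $\psi_k$ gives
$$\log q(X)=\sum_k\sum_{i\le\rho_kT}h_k'\Big(\frac i{\rho_kT}\Big)\frac{X_{k,i}-\mu_k}{\sigma_k\sqrt{\rho_kT}}-\frac12\int_0^1|h'|^2+o_P(1).$$
Extend $h'$ beyond $1$ by its value at $1$. Since $N_k/T\to\rho_k$, Kolmogorov's inequality lets us replace the upper limit $\rho_kT$ by $N_k$. The double sum becomes
$$T^{-1/2}\sum_{k,t}h_k'\Big(\frac{N_{k,t-1}+1}{\rho_kT}\Big)\varepsilon_{k,t}.$$
Its predictable coefficients differ from $h_k'(r_t)$ by a uniform $o_P(1)$, so it equals $T^{-1/2}\sum_th'(r_t)\cdot\varepsilon_t+o_P(1)$.

Replacing $X$ by $X-a$ perturbs $\bar X_{t-1}$ by
$$d_t=-T^{-1/2}V^{1/2}h(r_t)/r_t+o_P(T^{-1/2}),$$
uniformly in $t$, and again $d_t=0$ for $t\le\delta T\min_k\rho_k$. Applying (4) and adding $\log q(X)$, we obtain
$$\log R_1=W_T(h)-\tfrac12Q(h)+o_P(1).$$

The variables $R_3=e^{W_T(h)-Q(h)/2}$ are uniformly integrable, and their means tend to $1$. So $\mathbb E(R_3-R_1)_+\to0$. Together with $\mathbb ER_1=1$, this gives $\mathbb E|R_3-R_1|\to0$. By (6),
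$$\mathbb E[e^{W_T(h)}\mid s]\to e^{Q(h)/2}\quad\text{in probability}.$$
Apply this to all rational multiples of $h$ and pass to almost surely convergent subsequences. Convergence of moment generating functions gives (5).

For general $h$, multiply $h'$ by a continuous cutoff that rises from $0$ on $[0,\delta]$ to $1$ on $[2\delta,1]$, and integrate from $0$ to get $h_\delta$. Then $|h(r)-h_\delta(r)|\le c\min(r,\delta)$. Hence $\lim_T\mathbb EW_T(h-h_\delta)^2=Q(h-h_\delta)$, which tends to $0$ as $\delta\to0$. So (5) holds for $h$.

**Step 3: choosing $h$.** Define the random vector
$$W_T=T^{-1/2}\sum_{t\le T}r_t^{\Gamma-I}(\Gamma\varepsilon_t-\eta_t).$$
Then $v\cdot W_T=W_T(h)$ for $h(r)=r^\Gamma v$, which is admissible because $\Gamma\succeq I$. Using $C=\Gamma^2-\Gamma$,
$$Q(h)=v^\top(\Gamma^2+C)(2\Gamma-I)^{-1}v=v^\top\Gamma v.$$
By (5), the conditional characteristic function of $W_T$ converges at every point. Hence $W_T\mid s\Rightarrow\mathcal N(0,\Gamma)$.

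Let $\eta_t^0=V^{1/2}G(e_{s_t}-\pi_t(\cdot\mid\mu))$ and $B_T=T^{-1/2}\sum_tr_t^{\Gamma-I}\eta_t^0$. For fixed $\mu$, these are functions of $s$. Almost surely, as $t\to\infty$, we have $\bar X_{t-1}-\mu=(V^{1/2}+o(1))M_{t-1}/t$. Smoothness then gives
$$\eta_t^0-\eta_t=(C+o(1))M_{t-1}/t.$$
Also $T^{-1/2}\sum_t|M_{t-1}|/t=O_P(1)$, because $\mathbb E|M_t|^2\le ct$. Consequently
$$W_T+B_T=T^{-1/2}\sum_tr_t^{\Gamma-I}\big(\Gamma\varepsilon_t+CM_{t-1}/t\big)+o_P(1).$$
This sum telescopes up to $o_P(1)$, since $\Gamma(\Gamma-I)=C$ implies
$$\Gamma\big(r_t^{\Gamma-I}M_t-r_{t-1}^{\Gamma-I}M_{t-1}\big)=r_t^{\Gamma-I}\Big(\Gamma\varepsilon_t+\big(C/t+O(t^{-2})\big)M_{t-1}\Big).$$
We conclude that
$$Z_T-\Gamma^{-1}B_T=\Gamma^{-1}W_T+o_P(1),\qquad Z_T-\Gamma^{-1}B_T\mid s\Rightarrow\mathcal N(0,\Gamma^{-1}).\tag{7}$$

**Step 4: the likelihood.** In (1), put $\theta_k'=\theta_k+u_k/(\sigma_k\sqrt{\rho_kT})$. The right side becomes $u\cdot Z_T-\log\mathbb E[e^{u\cdot Z_T}\mid s]$. By Lemma 1 and (7), its maximizer is $W_T+o_P(1)$. Hence
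$$\sqrt T(\hat\mu-\mu)=V^{1/2}W_T+o_P(1),\tag{8}$$
which proves (a).

The information about $u$ is $\operatorname{Cov}(Z_T\mid s)=\Gamma^{-1}+o_P(1)$, and $\partial\mu/\partial u=V^{1/2}/\sqrt T$. Together with the Cramér–Rao inequality in the family (1), this proves (b).

Finally, $\sqrt T(\bar X_T-\mu)=(V^{1/2}+o_P(1))Z_T$, where the matrix factor is a function of $s$. Lemma 1 and (7) give $\mathbb E[Z_T\mid s]=Z_T-\Gamma^{-1}W_T+o_P(1)$. The pair $(Z_T,W_T)$ is jointly asymptotically normal, with cross-covariance $\int_0^1\Gamma r^{\Gamma-I}dr=I$. So $\mathbb E[Z_T\mid s]\Rightarrow\mathcal N(0,I-\Gamma^{-1})$. With (7), this proves (c). ∎

### Proof of Corollary 1

The sample means are almost surely bounded. By the condition on the bonus, a least-sampled arm is therefore selected with probability bounded below by a positive random constant. By the martingale strong law, such selections have positive lower density. Every $K$ of them raise the smallest count by at least one. So all counts grow linearly and all bonuses vanish.

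The procedure is thus smooth, with $J=(D-\rho\rho^\top)/\tau$. Let $\Pi=\sqrt\rho\sqrt\rho^{\,\top}$, an orthogonal projection. With equal variances, $C=(\sigma^2/\tau^2)(I-\Pi)$. Hence $\Gamma=\Pi+g(I-\Pi)$, which gives (3). ∎

### Proof of Theorem 2

Write $\bar\Phi$ for the standard normal tail. We use $\bar\Phi(z+x)\le e^{-zx}\bar\Phi(z)$ for $z,x\ge0$. For UCB, let $U_j$ be the index of arm $j$ without its noise. When $\kappa>0$ we have $p_{j,t}/p_{1,t}=t^{(U_j-U_1)/\kappa}$.

**Step 1: almost sure behavior.** Every arm is selected infinitely often. Under TS, an arm with a bounded count would keep a selection probability bounded below. Under UCB, its index would eventually exceed those of all infinitely sampled arms by a diverging amount. Either case contradicts the conditional Borel–Cantelli lemma. Hence $\bar X_t\to\mu$.

Under TS,
$$p_{j,t}\le\bar\Phi\left(\frac{\bar X_{1,t-1}-\bar X_{j,t-1}}{\sqrt{1/N_{1,t-1}+1/N_{j,t-1}}}\right).\tag{9}$$
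This tends to $0$ for $j\ge2$. So $N_{1,t}/t\to1$, and then $p_{j,t}\le e^{-\Delta_j^2N_{j,t-1}/16}$ eventually. Under UCB, for a large constant $c$, the inequality $N_{j,t-1}\ge c\log t$ eventually implies $U_j-U_1\le-(\kappa+\Delta_j)/2$.

In both cases $\sum_tp_{j,t}\mathbb I(N_{j,t-1}\ge c\log t)<\infty$ for large $c$. By conditional Borel–Cantelli and the law of the iterated logarithm, almost surely for all large $t$,
$$N_{j,t}\le c_1\log t\ \ (j\ge2),\qquad|\bar X_{1,t}-\mu_1|\le t^{-2/5}.\tag{10}$$

**Step 2: a random walk.** For TS, set $\kappa=0$ and define $a$ by $\bar\Phi(a)=1/T$. For UCB, set $a=\sqrt{\beta\log T}$. In both cases $a^2\asymp\log T$. Put $d=\Delta_k-\kappa>0$ and
$$L_n=\sum_{i\le n}(\mu_1-\kappa-X_{k,i})-a\sqrt n,\qquad\nu(y)=\min\{n\ge1:L_n>y\}.$$
Let $n_0=\lceil a^2/(2d^2)\rceil$ and $n_1=\lceil2a^2/d^2\rceil$. For fixed $y>0$, the law of the iterated logarithm shows that, with probability tending to one,
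$$L_n\le-a/4\ \text{ for all }1\le n\le n_0,\qquad n_0<\nu(-y)\le\nu(y)\le n_1.\tag{11}$$

After $n_0$, the increments of $L$ are independent normals with variance $1$ and means in $[d/4,d]$. By the strong Markov property, the expected number of indices $n\ge n_0$ with $L_n$ in any given unit interval is at most a constant $c_2$.

It follows that $\Pr[\nu(y)>n_0,\ L_{\nu(y)}>y+x]\le c_2\sum_{j\ge0}\bar\Phi(x+j-d)$. Also, the probability that $\nu(-y)>n_0$ and the walk later falls below $-y-x$ is at most $e^{-dx/2}$. Therefore
$$\max_{\nu(-y)\le n\le\nu(y)}|L_n|=O_P(1)\quad\text{for each fixed }y.\tag{12}$$

**Step 3: selection probabilities on either side of the boundary.** There are constants $c,y_0>0$ and deterministic weights $w_t$ with $\sum_{t\le T}w_t=O(1)$ for which the following holds. Fix $y\ge y_0$. With probability tending to one, every round $t\le T$ with $n=N_{k,t-1}\le n_1$ satisfies:

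- (i) If $n\ge n_0$ and $L_n\ge y$, then $p_{k,t}\le w_te^{-cy}$.
- (ii) If $t>T/2$ and $L_n\le-y_0$, then $p_{k,t}\ge q_np_{1,t}$, where $q_n=T^{-1}e^{c\min(|L_n|,a)}$.

In both cases $t\ge T^{c_3}$. For (i), this follows from $n_0\le n\le c_1\log t$. So $t^{-1/3}$ is negligible against every power of $1/\log T$. We also have the identity $\mu_1-\bar X_{k,t-1}=\kappa+a/\sqrt n+L_n/n$.

*UCB.* By (10),
$$U_k-U_1=-\kappa-\frac{L_n}n-\frac{\beta\log(T/t)}{(a+\sqrt{\beta\log t})\sqrt n}+O(t^{-1/3}).$$
In case (i), this is at most $-\kappa-c'(y+\log(T/t))/\log T$. That gives (i) with $w_t=t^{-1}(t/T)^c$. In case (ii), the last two terms are $O(1/n)$. For large $y_0$ we get $U_k-U_1\ge-\kappa+|L_n|/(2n_1)$, which gives (ii). If $\kappa=0$, the same bounds give $p_{k,t}=0$ in case (i) and $p_{1,t}=0$ in case (ii).

*TS.* In case (i), (9) and (10) give
$$p_{k,t}\le\bar\Phi\big(a+(y-1)/\sqrt n\big)\le T^{-1}e^{-a(y-1)/\sqrt{n_1}}.$$
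So (i) holds with $w_t=1/T$. In case (ii), all other indices lie below $\mu_1+t^{-1/3}$ with conditional probability at least $1/2$. Let $x=(\min(|L_n|,a)-1)/\sqrt{n_1}$, which is bounded. Then
$$p_{k,t}\ge\tfrac12\bar\Phi(a-x)\ge\frac{e^{ax/2}}{2T}.$$
This gives (ii) for large $y_0$.

**Step 4: the count determines the sum.** If $N_k>\nu(y)$, then arm $k$ was selected while its count was $\nu(y)$. By (11) and (i), this has probability at most $e^{-cy}\sum_tw_t+o(1)$.

For the other direction, condition on the table. Let $A_n$ count the rounds in which $N_{k,t-1}=n$, $p_{k,t}\ge q_np_{1,t}$ and $s_t=1$. Arm $k$ is selected at most once at count $n$, so $\mathbb E[A_n\mid X]\le1/q_n$.

By (10), arm $1$ is selected at least $T/3$ times after round $T/2$. So, outside an event of probability $o(1)$, $N_k<\nu(-y)$ and (ii) force $\sum_{n<\nu(-y)}A_n\ge T/3$. On the event (11), Markov's inequality bounds the conditional probability of this by
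$$3\sum_{n<\nu(-y)}e^{-c\min(|L_n|,a)}\le3n_1e^{-ca/4}+3\sum_{n\ge n_0}e^{cL_n}\mathbb I(L_n\le-y).$$
By the occupation bound in Step 2, the right side has mean $o(1)+O(e^{-cy})$.

Thus $\limsup_T\Pr[N_k\notin[\nu(-y),\nu(y)]]=O(e^{-cy})$. By (11), $n_0\le N_k\le n_1$ with probability tending to one. By (12), $L_{N_k}=O_P(1)$, that is,
$$S_k=(\mu_1-\kappa)N_k-a\sqrt{N_k}+O_P(1).\tag{13}$$

**Step 5: consequences for inference.** Each $\pi_t(s_t\mid x)$ is the probability that $x$ plus log-concave noise lies in a polyhedron, or is the indicator of a polyhedron. Marginals of log-concave functions are log-concave (Prékopa, 1973). So the observed samples, and hence $S$, have log-concave densities given $s$.

We use three facts about a log-concave vector $Z\in\mathbb R^m$ with mean $0$ and covariance $I$ (Lovász and Vempala, 2007, Section 5). Its density is bounded above by a constant depending only on $m$. Its density is bounded below by such a constant on a fixed ball around $0$. Finally, $\Pr[|Z|>x\sqrt m]\le e^{1-x}$. Let $H=\operatorname{Cov}(S\mid s)$.

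(a) Given $s$, the sum $S_k$ falls in any interval of length $x$ with probability at most $cx/\sqrt{H_{kk}}$. With (13), this forces $H_{kk}=O_P(1)$.

(b) Let $Z=H^{-1/2}(S-\mathbb E[S\mid s])$, and parametrize a candidate mean $\mu'$ by $u=H^{1/2}(\mu'-\mu)$. The log-likelihood is $u\cdot Z-\phi(u)$, where $\phi$ is the conditional cumulant generating function of $Z$. The tail bound gives $\nabla^2\phi(u)=I+O(|u|)$ near $0$, with constants depending only on $K$. So, for small fixed $r$, the maximizer is $\hat u=Z+O(r^2)$ whenever $|Z|\le r$.

Let $v$ be the unit vector along $H^{-1/2}e_k$. With conditional probability at least a positive constant, $|Z|\le r$ and $v\cdot Z\ge r/2$. On this event,
$$\hat\mu_k-\mu_k=\sqrt{(H^{-1})_{kk}}\;v\cdot\hat u\ge\frac r{4\sqrt{H_{kk}}}.$$
Now apply (a).

(c) Given $s$, let $\mu'=\mu+\delta H_{kk}^{-1/2}e_k$. The conditional law under $\mu'$ is the tilt of the law under $\mu$ by $\exp(\delta S_k/\sqrt{H_{kk}})$. By the tail bound, their total variation distance is $O(\delta)$ for small $\delta$, uniformly in $s$ and $T$. So, under $\mu$, the interval contains both $\mu_k$ and $\mu_k'$ with conditional probability at least $1-2\alpha-O(\delta)$. Its length is then at least $\delta/\sqrt{H_{kk}}$. Apply (a) and let $\delta\downarrow0$. ∎

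### Proof of Theorem 3

Fix $s$. The conditional density $q$ of the observed samples is proportional to a Gaussian density times $\prod_t\pi_t(s_t\mid\bar X_{t-1})$. Let $\partial$ denote differentiation in the direction that moves $X_{k,i}$ at speed $w_i=i^g-(i-1)^g$. The mean of the first $n$ samples of arm $k$ then moves at speed $n^{g-1}$. Hence
$$\partial\log q=-\frac{N_k^g(m_k-\mu_k)}{\sigma^2},$$
$$-\partial^2\log q=\frac1{\sigma^2}\sum_{i\le N_k}w_i^2+\frac1{\tau^2}\sum_{t>K}N_{k,t-1}^{2g-2}\,p_{k,t}(1-p_{k,t}).$$
The density $q$ and its derivatives have Gaussian decay, so $\int\partial q=\int\partial^2q=0$. The first identity gives $\mathbb E[m_k\mid s]=\mu_k$. The second gives $\mathbb E[(\partial\log q)^2\mid s]=-\mathbb E[\partial^2\log q\mid s]$. The variance bound follows, because
$$\sum_{i\le N_k}w_i^2\le\int_0^{N_k}(gx^{g-1})^2dx=\frac{g^2N_k^{2g-1}}{2g-1}.$$
Moving all samples at speed one leaves every $\pi_t$ unchanged. The same argument therefore gives $\mathbb E[\sum_jN_j(\bar X_{j,T}-\mu_j)\mid s]=0$. Hence $\mathbb E[\tilde\mu\mid s]=\mu$.

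For the limit, use the notation from the proofs of Theorem 1 and Corollary 1. Here $\eta_t=(\sigma/\tau)D^{-1/2}\xi_t$ and $\Pi\eta_t=0$. We have
$$N_k^g(m_k-\mu_k)=\sum_t\Big(\sigma\sqrt{\rho_k}\,w_{N_{k,t-1}+1}\,\varepsilon_{k,t}-\frac{\sigma^2}\tau N_{k,t-1}^{g-1}\xi_{k,t}\Big).$$
The coefficients are predictable, $w_n\sim gn^{g-1}$, and $N_{k,t}\sim\rho_kt$ almost surely. Hence
$$\sqrt TV^{-1/2}(m-\mu)=T^{-1/2}\sum_tr_t^{g-1}(g\varepsilon_t-\eta_t)+o_P(1).$$
Since $V^{-1/2}\mathbf 1\rho^\top V^{1/2}=\Pi$ and $\Gamma=\Pi+g(I-\Pi)$,
$$\sqrt TV^{-1/2}(\tilde\mu-\mu)=\Pi Z_T+(I-\Pi)\sqrt TV^{-1/2}(m-\mu)+o_P(1)=W_T+o_P(1).$$
Comparison with (8) completes the proof. ∎

### Proof of Theorem 4

Call the counts in $[2^j,2^{j+1})$ block $j$, and let
$$F_{k,j}=2^{-j/2}\max_{n<2^{j+1}}\Big|\sum_{i\le n}(X_{k,i}-\mu_k)\Big|.$$
These variables have Gaussian tails, uniformly in $j$. Call block $j$ of arm $k$ *bad* if its grid has a point within $2^{-j/2}F_{k,j}$ of $\mu_k$. In a block that is not bad, every sample mean rounds to the same value as $\mu_k$. Since the offset is uniform,
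$$\Pr[\text{block } j\text{ of arm }k\text{ is bad}\mid X]\le2F_{k,j}/(j+1)^2.\tag{14}$$

(a) Run a second copy of the experiment with the same table, offsets and random seeds. In all blocks after $j$, give its rule the rounded true means in place of the rounded sample means. By (14), the two runs agree except with probability $O(K/(j+1))$.

The second run's selections are determined by the offsets, the seeds and the samples with $i<2^{j+1}$. Given these, its vector $Z$ has independent normal coordinates. As its counts grow, their means tend to $0$ and their variances to $1$. Let $T\to\infty$ and then $j\to\infty$. The law of $(s,\omega,Z)$ is then within $o(1)$, in total variation, of the product of the law of $(s,\omega)$ and $\mathcal N(0,I)$. This is the first claim.

Next we bound the exponential moments of $Z_k$. Let $j^*$ be the last bad block that arm $k$ enters, with $j^*=-1$ if there is none. On $\{j^*=j\}$, the experiment agrees with the run in which only arm $k$'s inputs after block $j$ are replaced. That run's selections, and the event that block $j$ is bad, do not depend on the samples $X_{k,i}$ with $i\ge2^{j+1}$. For $j\ge0$, its count is at least $2^j$ on $\{j^*=j\}$. Integrating over those later samples and using (14),
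$$\mathbb Ee^{uZ_k}\le e^{u^2/2}\Big(1+\sum_{j\ge0}\frac{2\,\mathbb E[F_{k,j}e^{|u|F_{k,j}}]}{(j+1)^2}\Big).$$
The right side is finite and does not depend on $T$. Hölder's inequality extends the bound to the vector $Z$. Apply Lemma 1 with $(s,\omega)$ in place of $s$, with $b_T=0$ and $\Omega=I$, and with $u_k=\sqrt{N_k}(\mu_k'-\mu_k)$. It gives $\sqrt{N_k}(\hat\mu_k-\mu_k)=Z_k+o_P(1)$.

(b) Condition also on the sums of the other arms. Then $S_k$ follows a continuous one-parameter exponential family in $\mu_k$. Inverting its distribution function at $\alpha/2$ and $1-\alpha/2$ gives an exact interval.

The joint total variation convergence in (a) shows that this conditional law of $Z_k$ still converges to $\mathcal N(0,1)$. Its exponential moments are $O_P(1)$. Hence its tilt by $e^{uZ_k}$ converges in total variation to $\mathcal N(u,1)$ for each $u$. The tilted distribution functions are monotone in $u$. So the endpoints, in the coordinate $u$, are $Z_k\pm z_{1-\alpha/2}+o_P(1)$.

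(c) The rounding errors are bounded, so every arm is sampled infinitely often, as in Step 1 of the proof of Theorem 2. For the regret we follow Lattimore and Szepesvári (2020, Chapter 8). Let $f(t)=1+t\log^2t$, let arm $1$ be optimal, and fix $0<\epsilon<\Delta_k/3$.

Because we round up, the index of arm $1$ in round $t$ is below $\mu_1-\epsilon$ with probability at most $\sum_ne^{-n\epsilon^2/2}/f(t)$. This is summable over $t$. In any other round, selecting arm $k$ at count $n$ requires one of three things: the grid spacing exceeds $\epsilon$, the sample mean exceeds $\mu_k+\epsilon$, or $n\le2\log f(T)/(\Delta_k-3\epsilon)^2$. The first two account for a bounded expected number of counts. Therefore
$$\mathbb EN_k\le\frac{2\log f(T)}{(\Delta_k-3\epsilon)^2}+O_\epsilon(1).$$
Divide by $\log T$, let $T\to\infty$, and then let $\epsilon\downarrow0$. ∎
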